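# Counting the spin flips of a greedy run: Modularity maximization fails arbitrarily far above the detectability limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawamoto and Kabashima predicted that greedy modularity maximization detects the groups of a sparse stochastic block model once the signal-to-noise ratio exceeds a constant. We prove that no such constant exists. At average degree $c$, the single-spin-flip algorithm ends with trivial overlap whenever this ratio is below $\sqrt c$. The algorithm is run to termination, and only the vertices above an arbitrary degree cutoff are held fixed. Success has exponentially small probability, so subexponentially many restarts do not help. If the number of sweeps is bounded, the algorithm fails for every degree and every strength of the groups.

*Introduction*— Local moves that increase modularity [1] are the core of widely used community detection heuristics [2]. In the sparse stochastic block model with two equal groups, detection is possible, and efficient, exactly above the Kesten–Stigum limit [3–5]. Kawamoto and Kabashima [6] asked how much more signal a greedy algorithm needs. From an approximate count of metastable states, they obtained a limit at about seven times the Kesten–Stigum value.

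Rigorous work has left this question open. A swap-based variant recovers the groups from a random start when the degree grows polynomially [7]. With three or more groups, the modularity landscape has barriers that trap badly initialized searches [8]. Algorithms of bounded radius fail at constant degree [9], as do streaming algorithms with bounded local updates and Lipschitz global statistics [10].

None of these results covers a greedy run taken to its end. Its duration is unbounded, and its decisions depend discontinuously on a global magnetization. Moreover, a nearly stable configuration might release a late avalanche that moves a positive fraction of the vertices.

Here we prove that the whole run fails at arbitrarily large multiples of the Kesten–Stigum limit. The proof counts moves instead of metastable states: the run makes only linearly many flips, and these cannot amplify the information in a random start.

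*Stochastic block model*— Each of $N$ vertices has an independent uniform label $t_i=\pm1$. Each pair is joined independently with probability $c(1+\theta t_it_j)/N$, where $c>1$ and $0<\theta<1$ are fixed. In the notation of Ref. [6], $\theta=(1-\epsilon)/(1+\epsilon)$. The signal-to-noise ratio is $c\theta^2$, and the Kesten–Stigum limit is $c\theta^2=1$. An assignment $s\in\{\pm1\}^N$ is scored by
$$q(s)=\frac1N\Big|\sum_i s_it_i\Big| .$$
The fraction of correctly assigned vertices is $(1+q)/2$. "With high probability" refers to the labelled graph $(G,t)$ as $N\to\infty$.

*Modularity maximization by single spin flips*— Let $c_i$ be the degree of $i$, and let $\alpha=a/N$ for a fixed $a>0$. The standard value is $a=1/c$. The objective is
$$Q(s)=\sum_{ij}s_i(A_{ij}-\alpha c_ic_j)s_j .$$
Write $h_v=\sum_jA_{vj}s_j$ and $M=\sum_jc_js_j$. Flipping $s_v$ changes $Q$ by
$$\Delta Q=-4s_v\,(h_v-\alpha c_v\bar M),\qquad \bar M=M-c_vs_v. \tag{1}$$
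The algorithm starts from independent uniform spins. It repeatedly picks a uniform vertex $v$ and flips it if $\Delta Q>0$ and $c_v\le d$. For $d=\infty$ this is the simple greedy algorithm of Ref. [6]. A sweep consists of $N$ attempts.

*Detectability limit of the greedy algorithm*— Our main result places no limit on the running time.

**Theorem 1.** *Let $c\theta^4<1$ and let $d$ be any finite cutoff. For every $\xi>0$ there is $\kappa>0$ such that, with high probability,*
$$\mathbb P\big(\text{the run ever has } q>\xi \,\big|\, G,t\big)\le e^{-\kappa N}. \tag{2}$$

Thus the best of $e^{\kappa N/2}$ restarts still has $q\le\xi$ with probability tending to one. The same holds for any initial distribution whose density relative to the uniform one is at most $e^{\kappa N/2}$. One example is a start in which $\kappa N/2$ chosen spins are set correctly.

The proof compares the run with message passing. A *protocol* has a finite alphabet containing a blank, and a finite number of rounds, both independent of $N$. In each round, every vertex sends a symbol along each of its edges. It may use private randomness and the symbols received earlier. All vertices follow the same rule, which treats their edges symmetrically and does not see the labels. Finally each vertex outputs a spin. The *work* is the number of pairs (vertex, round) in which the vertex sends a nonblank symbol.

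**Proposition 2.** *Let $c\theta^4<1$. For all $U,\xi>0$ there is $\delta>0$ with the following property. For every protocol there are high-probability events $\mathcal G_N$, determined by $(G,t)$, such that for large $N$*
$$\mathbb P(\mathcal G_N,\ \text{work}\le UN,\ q>\xi)\le e^{-\delta N}.$$

It is essential that $\delta$ does not depend on the number of rounds. We show that a protocol with linear work and sufficiently many rounds reproduces the greedy run, at a cost of at most $e^{\delta N/2}$ in probability. This gives Theorem 1.

The fourth power arises as follows. Over $k$ steps, squared posterior biases are multiplied by $\theta^{2k}$ and summed along nonbacktracking walks. On functions supported on a small set of edges, this summation has $\ell^2$ norm about $c^{k/2}$. Hence, when $c\theta^4<1$, information about the labels cannot concentrate on few edges. A period in which few vertices act therefore increases it by only a bounded factor.

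*Runs with a bounded number of sweeps*— An easier argument, in the spirit of Refs. [9,10], covers all parameters and needs no cutoff.

**Theorem 3.** *For all $c$, $\theta$, $d\le\infty$, $T$ and $\xi>0$, there is $\kappa>0$ such that, with high probability, Eq. (2) holds for the first $T$ sweeps.*

This includes the rule that stops once a sweep gains less than a fixed multiple of $N$, because the range of $Q$ is $O(N)$.

*Discussion*— Rescale the order parameters $\hat E_1$ and $\tilde G_1$ of Ref. [6] by $\sqrt c$. Its equations then depend on the model only through $c\theta^2$. The predicted limit is therefore a curve $c\theta^2=\Lambda$, and the reported endpoint $c\approx7$ gives $\Lambda\approx7$. Theorem 1 proves failure throughout $c\theta^2<\sqrt c$. For every finite cutoff, this contradicts the prediction once $c>\Lambda^2$, whatever the value of $\Lambda$.

Two points remain unproved. Theorem 1 requires a finite cutoff, although the fraction of fixed vertices can be made arbitrarily small. We also do not prove failure at termination when $c\theta^4\ge1$. By Theorem 3, success there would require a positive fraction of the vertices to move after the activity has almost died out. We conjecture that this never produces detection, so that the detectable region seen in simulations is a finite-size effect.

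# Supplemental Material

## I. Standard facts about the graph

The events $\mathcal G_N$ are finite intersections of events supplied by the following two facts.

**(F1)** Labelled balls of fixed radius converge to those of a Poisson($c$) Galton–Watson tree [4]. The root label is uniform, and each child copies its parent's label with probability $(1+\theta)/2$. Empirical averages of local functions converge in probability whenever they are bounded by a polynomial in the size of the ball. On the tree, the label of a given vertex is independent of the shape.

**(F2)** For every $\gamma>0$ there is $\eta_0>0$ such that, with high probability, every set $S$ of at most $\eta_0N$ vertices spans at most $(1+\gamma)|S|$ edges. Indeed, the expected number of violating sets of size $j$ is at most $(C(j/N)^\gamma)^j$.

The *class* of a vertex is $(c_v,s_v,h_v)$. A class is *improving* if the algorithm would flip its members. By Eq. (1), this depends only on the class and on $M$.

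## II. Proof of Theorem 3

Let every vertex be picked at rate one in continuous time. Except with exponentially small probability, $T$ sweeps end by time $2T$.

We use a random time change [11]. Let $H_\chi(u)$ be the amount of time up to $u$ during which class $\chi$ is improving. Give each vertex $v$ a unit Poisson process for each class $\chi$ of degree $c_v$. The vertex *rings* when $H_\chi$ passes a point of that process, and it flips if it is then in class $\chi$. This reproduces the dynamics. The family $H=(H_\chi)$ lies in a compact product of sets of nondecreasing 1-Lipschitz functions.

Fix a deterministic $H$ and a time $u$. Vertex $v$ rings at rate at most $2(c_v+1)$. On the tree, the expected number of paths of length $r$ that ring in increasing order toward the root is at most $C^r/r!$. If there is no such path, the root's spin is determined by the initial spins and the order of the rings in its $r$-ball. Almost surely these ring times are distinct, differ from $u$, and are continuous at $H$.

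Hence there are a neighborhood of $H$ and a function $\phi_v\in\{0,\pm1\}$ of the unlabelled $r$-ball and its randomness, with three properties:

- It vanishes with probability at most $\xi/4$.
- It vanishes if the ball contains a degree above some constant.
- If it does not vanish and the actual time change lies in the neighborhood, then $s_v(u)=\phi_v$.

By (F1) and the bounded differences inequality, $|\sum_vt_v\phi_v|\le\xi N/8$ and at most $3\xi N/8$ of the $\phi_v$ vanish, except with exponentially small conditional probability. A finite cover of the possible $H$ gives $q(s(u))\le\xi/2$. Finally, apply this on a time grid of mesh $\xi/8$. Except with exponentially small probability, at most $\xi N/4$ attempts occur between consecutive grid times. ∎

## III. A cavity description of protocol runs

This section justifies the dynamic cavity method [12] up to a fixed exponential probability. The counting follows the approach of Ref. [13].

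A *responder* $\mu$ is a randomized rule that sends symbols along one edge, using those received on that edge in earlier rounds. Write $\mu(y\|x)$ for its probability of sending the sequence $y$ when fed $x$.

Given responders $\mu_\pm$, define the law $\mathbb Q_j$ on the labelled tree of depth $j$ as follows. Vertices at depth less than $j$ run the protocol. Each vertex at depth $j$ with label $t$ is replaced by an independent copy of $\mu_t$. We record the labels, the transcripts of the edges, and the output of the root.

**Lemma S1.** *For all $k$ and $\zeta>0$ there is $\delta>0$, independent of the protocol, with the following property. On $\mathcal G_N$, outside an event of probability $e^{-\delta N}$, there are responders $\mu_\pm$ such that the empirical law of the radius-$j$ balls is within total variation distance $\zeta$ of $\mathbb Q_j$, for both $j=1$ and $j=k+1$.*

*Proof.* Give the edges independent fair orientations, which the protocol ignores. An end of an edge has a *signature* $a=(t,t',o,x,y)$. It lists the near and far labels, the orientation, and the sequences sent and received. The other end has signature $\bar a\ne a$. Put $a_0=(t,t',o)$, and let $m_a$ and $m_{a_0}$ count the corresponding ends. At the cost of a factor two in probability, we may assume
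$$m_{a_0}=(1+o(1))\,cN(1+\theta tt')/8 .$$

Read each transcript round by round, with the tail's symbol first. Then $m_a/m_{a_0}$ is a product of conditional frequencies. Let $\hat\mu_a$ be the product of those that belong to the far end, so that
$$\hat\mu_a\hat\mu_{\bar a}=m_a/m_{a_0}. \tag{S1}$$
These frequencies, extended arbitrarily to unseen histories, define a rule for answering on an edge.

The *star* $z$ of a vertex consists of its label, its output, and its numbers $n_a$ of ends of each signature. Consider a root that runs the protocol while its neighbors answer by $\hat\mu$. Its star has law
$$P_*(z)=\tfrac12e^{-c}\,W(z)\prod_a\frac{\lambda_a^{n_a}}{n_a!},\qquad \lambda_a=\frac{c(1+\theta tt')}{4}\,\hat\mu_a .$$
Here $W(z)$ is the probability that the protocol produces the outgoing symbols and output of $z$ when fed its incoming symbols.

Fix stars $\mathbf z=(z_v)$. Let $P_{\mathbf z}$ be the law of a uniform matching of $a$-ends with $\bar a$-ends. There are $\prod_{\{a,\bar a\}}m_a!$ matchings, and each simple graph with transcripts arises from $\prod_{v,a}n_{v,a}!$ of them. Each such outcome has true probability at most
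$$2^{-N}e^{-cN/2+O(1)}\prod_vW(z_v)\prod_{\text{edges}}\frac{c(1+\theta tt')}{2N}.$$
Stirling's formula and Eq. (S1) therefore give, for every event $\mathcal A$,
$$\mathbb P(\text{stars}=\mathbf z,\ \mathcal A)\le e^{o(N)}\,P_{\mathbf z}(\mathcal A)\prod_vP_*(z_v). \tag{S2}$$
There are only polynomially many choices of $(m_a)$, so we may fix $P_*$.

Let $\hat{\mathbb Q}$ be the tree law in which depths at most $j$ run the protocol and depth $j+1$ answers by $\hat\mu$. Choose $D$ so that, on $\mathcal G_N$, all but $\zeta N/4$ balls of radius $j+1$ are trees with degrees at most $D$. Consider the finitely many recorded trees $\mathsf T$ whose inner degrees are at most $D$. Let $\bar p(\mathsf T)$ be the mean frequency of $\mathsf T$ under $P_{\mathbf z}$, and let $\nu$ be the empirical law of the stars.

Under $P_{\mathbf z}$, an $a$-end leads to a star $z$ with probability $n_{\bar a}\nu(z)N/m_a$. Under $\hat{\mathbb Q}$, replacing an answering rule by a vertex with star $z$ multiplies the probability by
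$$\frac{2n_{\bar a}P_*(z)}{\lambda_{\bar a}\hat\mu_a}=(1+o(1))\,\frac{n_{\bar a}P_*(z)N}{m_a}.$$
Trees that use a signature with $m_a<\sqrt N$ have frequency $o(1)$. Hence
$$\hat{\mathbb Q}(\mathsf T)\ge\bar p(\mathsf T)\prod_{z\in\mathsf T}\min\{1,P_*(z)/\nu(z)\}-o(1).$$
Each vertex is an inner vertex of at most $2D^j$ of these balls, so
$$\sum_{\mathsf T}(\bar p-\hat{\mathbb Q})_+\le2D^j\sum_{\deg z\le D}(\nu-P_*)_++o(1).$$

For independent stars of law $P_*$, Hoeffding's inequality makes the right side at most $\zeta/4$, except with exponentially small probability. Switching two pairs in the matching changes $O(D^{j+1})$ of the balls. Azuma's inequality therefore puts the actual frequencies within $\zeta/4$ of $\bar p$ in $\ell^1$, with a similar exception. Both exponential rates depend only on $c,k,\zeta$. The protocol affects only the constant factors from the union bounds over sets of stars and trees. Equation (S2) transfers these bounds to the true law.

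Now forget depth $j+1$. This turns $\hat{\mathbb Q}$ into $\mathbb Q_j$, where $\mu_t$ is the behavior of a vertex of label $t$ whose other Poisson($c$) neighbors answer by $\hat\mu$. These responders are the same for both values of $j$. ∎

## IV. Walks that start in a small set

For small subgraphs of near-Ramanujan graphs, square-root bounds on nonbacktracking growth appear in Ref. [14]. We need a weighted version, because a Poisson graph contains unusually dense regions.

Fix $k\ge4$. Here a *walk* is a nonbacktracking walk with $k+1$ edges. For a function $f$ on directed edges, let $(\mathcal Bf)(e)$ be the sum of $f(e')$ over the walks with first edge $e'$ and last edge $e$. Write $\langle f\rangle=(cN)^{-1}\sum_ef(e)$.

Let $Z_j(x)$ count the nonbacktracking walks of $j$ edges from $x$, and put $L(x)=\max_{0\le j\le k+1}Z_j(x)/c^j$. Define weights by $w_0=1$ and
$$w_{m+1}(e')=\max\, w_m(e)L(x)^2 .$$
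The maximum is over the walks starting with $e'$, where $e$ is the last edge and $x$ is any vertex of the walk. An empty maximum is zero.

**Lemma S2.** *There is $\rho=\rho(k)>0$ such that the following hold with high probability for each fixed $m$ and $p\ge1$.*

*(a) $\langle w_m^2\rangle\le2\Gamma^{2m}$, where $\Gamma=C_pk^2c^{k/(2p)}\ge1$ and $C_p$ depends only on $c$ and $p$.*

*(b) Every $f\ge0$ supported on at most $\rho cN$ directed edges satisfies*
$$\langle w_m(\mathcal Bf)^2\rangle\le4(k+2)^2c^{k+1}\langle w_{m+1}f^2\rangle .$$

*Proof.* (a) On the tree, bound the maximum over paths by a sum. This gives $\mathbb Ew_m^{2p}\le c^{mk}\,\mathbb E\prod_{i=1}^mL_i^{4p}$. The last expectation is over a fixed path with an independent Poisson tree attached at each vertex, and $L_i$ is the maximum of $L$ on its $i$th walk.

For the tree attached at position $l$, let $Y_l$ be the supremum over $j$ of the size of generation $j$ divided by $c^j$. Since $c>1$, Doob's inequality shows that $Y_l$ has all moments. Each $L_i$ is at most a sum of at most $3k+4$ consecutive $Y_l$. These sums are independent for indices $i$ that agree modulo 4. Hölder's inequality bounds the expectation by $((3k+4)\|Y\|_{16p})^{4pm}$. Now apply Jensen's inequality and (F1).

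(b) By Cauchy–Schwarz, the walks that start in the support visit at most $C\sqrt\rho N$ vertices. Put $K=2k+2$. For small $\rho$, (F2) shows that any set $E'$ of their edges has at least $(K-1)|E'|/K$ endpoints.

By Hall's theorem, we can assign $K-1$ copies of each edge to its endpoints so that no vertex receives more than $K$. By König's edge-coloring theorem, the copies can be given $K$ colors, with no color repeated at an edge or at a vertex. Orient each copy away from its assigned vertex. Each color is then a partial orientation with out-degrees at most one. Every walk is fully oriented in at least $K/2$ colors.

A fully oriented walk follows the orientation for some number $j$ of steps, reaches a vertex $x$, and then runs against the orientation. Fix the color and $j$. Then either end edge determines $x$. At most $Z_j(x)$ such walks end with a given $e$, and at most $Z_{k+1-j}(x)$ start with a given $e'$. The corresponding part $\mathcal B'$ of $\mathcal B$ thus satisfies
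$$\sum_ew_m(\mathcal B'f)^2\le\sum_{\text{walks}}w_m(e)Z_j(x)f(e')^2\le c^{k+1}\sum_{e'}w_{m+1}f^2 .$$
Since $\mathcal Bf$ is at most $2/K$ times the sum of these $K(k+2)$ parts, the triangle inequality finishes the proof. ∎

## V. Proof of Proposition 2

Constants $C_0$ depend only on $c,\theta$, while constants $C$ may also depend on $k$. Choose $p$ with $c^{1+1/(2p)}\theta^4<1$. Then choose $k$ so large that $\sigma\Gamma\le1/2$, where $\sigma=C_0k^2(c\theta^4)^k$ is the coefficient in Eq. (S5) below.

### A. Posterior biases

Fix a large integer $n$. Prefix the protocol with $R_0$ rounds in which neighbors exchange their trees of nonbacktracking walks to depth $(n+2)(k+1)$. A tree containing a degree above $D$ is replaced by an overflow symbol. The work of these rounds is not counted.

For $1\le m\le n$, let $\tilde w_m(e)$ equal $w_m(e)$ if there is no overflow on $e$, and zero otherwise. Put $\tilde w_0=1$. These are bounded functions of the first $R_0$ rounds of the transcript of $e$. Choose $D$ so that $\langle w_m-\tilde w_m\rangle\le2^{-n}$.

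Consider any run for which the conclusion of Lemma S1 holds and the work is at most $UN$. We show that $q\le\xi$. The signs $\approx$ and $\lesssim$ allow an additive error that tends to zero with $\zeta$, for fixed $n$ and large $N$, uniformly in the protocol.

For a directed edge $e=(v\to u)$, define $\mathbb E$ from $\mathbb Q_1$ and $\mathbb E'$ from $\mathbb Q_{k+1}$. In both cases, take $u$ as the root, sum over its children $v$, divide by $c$, and reweight by $1/(1+\theta t_ut_v)$. These are probability laws under which the labels on the two sides of $e$ are independent. For bounded functions, each approximates the empirical average reweighted in the same way. Norms refer to $\mathbb E$.

Define
$$b_r(e)=\frac{\mu_+(y\|x)-\mu_-(y\|x)}{\mu_+(y\|x)+\mu_-(y\|x)},$$
where $y$ and $x$ are the first $r$ symbols sent by $v$ and by $u$, and $0/0=0$. Under $\mathbb E$, this is the conditional mean of $t_v$ given the transcript, so it is a martingale. By (F1), $\|b_{R_0}\|_1=\mathbb E[t_v\operatorname{sgn}b_{R_0}]\approx0$.

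Under $\mathbb E'$, let $\beta_r$ be the conditional mean of $t_v$ given the following information:

- the shape of the tree and all labels and randomness on the side of $u$;
- the private randomness of the inner vertices;
- the first $r$ symbols of the responders on the side of $v$.

This information determines the transcript of $e$ through round $r+1$. Each responder contributes a likelihood proportional to $1+tb_r$. Hence $\beta_r$ is computed by belief propagation, $\beta=\tanh\sum_i\operatorname{artanh}(\theta\beta_i)$, with the values $b_r$ at the leaves.

As in robust reconstruction [15], we control this recursion by its linear behavior. Its derivatives are $\theta(1-\beta^2)/(1-\theta^2\beta_i^2)$, and their product along $k$ steps is at most $\theta^k/(1-\theta^2)$. Reveal the responders' symbols one at a time, and let $[\beta]$ be the quadratic variation between rounds $R_0$ and $r$. Then
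$$|\beta_r|\le C\,\mathcal B|b_r|,\qquad[\beta]\le C_0\theta^{2k}\,\mathcal BV,\qquad V=\sum_{R_0<i\le r}(b_i-b_{i-1})^2. \tag{S3}$$
Truncate the first bound at one, transfer it to the graph, and apply Cauchy–Schwarz. This gives
$$\mathbb E'|\beta_r|\lesssim C\|b_r\|_2. \tag{S4}$$
In particular, $\mathbb E'|\beta_{R_0}|\approx0$.

### B. The bias cannot concentrate

Fix $r\ge R_0$ and put $X_m=\mathbb E[\tilde w_mb_r^4]$. We have $X_m=\mathbb E[\tilde w_mb_r^3t_v]\approx\mathbb E'[\tilde w_mb_r^3\beta_r]$. Young's inequality then gives $X_m\lesssim\mathbb E'[\tilde w_m\beta_r^4]$.

Burkholder's inequalities [16] state that $\mathbb EY^4$ and $\mathbb E([Y]^2)$ agree up to universal factors, for any martingale $Y$ started at zero. If $|Y|\le2$, stopping when $[Y]$ first exceeds one gives $\mathbb EY^4\le C_0\mathbb E\min\{1,[Y]\}^2$. Apply this to $\beta-\beta_{R_0}$, conditionally on round $R_0$. With $f=\min\{V,\theta^{-2k}\}$, Eq. (S3) yields
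$$X_m\lesssim C_0\,\mathbb E'\big[\tilde w_m\min\{1,\theta^{2k}\mathcal BV\}^2\big]\lesssim C_0\theta^{4k}\langle w_m(\mathcal Bf)^2\rangle .$$

Split $f$ at the level $\lambda=\langle f\rangle/\rho$. Since $\mathbb EV\le\|b_r\|_2^2$, we have $\lambda\lesssim C\|b_r\|_2^2$. By Lemma S2(a), the values at most $\lambda$ contribute at most $C\Gamma^m\lambda^2$. The larger values occupy at most $\rho cN$ edges, so Lemma S2(b) applies to them. The other direction of Burkholder's inequality gives $\langle w_{m+1}f^2\rangle\lesssim C_0X_{m+1}+C2^{-n}$. For small $\zeta$ and $m<n$, we obtain
$$X_m\le\sigma X_{m+1}+C\Gamma^m\|b_r\|_2^4+C2^{-n}. \tag{S5}$$

Iterate this, using $X_n\le C\Gamma^n$ and $\sigma\Gamma\le1/2$. The result is $\|b_r\|_4\le C\|b_r\|_2+C2^{-n/4}$. Since $\|b\|_2\le\|b\|_1^{1/3}\|b\|_4^{2/3}$, it follows that
$$\|b_r\|_4\le C\|b_r\|_1+C2^{-n/4}, \tag{S6}$$
with $C$ independent of $n$, $r$ and the protocol.

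### C. Linear work gives bounded amplification

For a single round, $\|b_{r+1}\|_1\approx\mathbb E'[\beta_r\operatorname{sgn}b_{r+1}]$. Equations (S4) and (S6) give
$$\|b_{r+1}\|_1\le C\|b_r\|_1+C2^{-n/4}.$$

Next, consider an interval $(r,r']$ of rounds with work at most $\rho_1N$. Let $\mathcal A$ be the event that $e$ carries a nonblank symbol, in either direction, during this interval. By Cauchy–Schwarz on the degrees, $\mathcal A$ has probability at most $C\sqrt{\rho_1}$.

Given the transcript through round $r$, the increment $b_{r'}-b_r$ has mean zero and is constant outside $\mathcal A$. Therefore
$$\|b_{r'}-b_r\|_1\le2\,\mathbb E\big[|b_{r'}-b_r|\mathbf 1_{\mathcal A}\big]\le C\rho_1^{3/8}\|b_{r'}\|_4 .$$
For a small fixed $\rho_1$, Eq. (S6) gives $\|b_{r'}\|_1\le2\|b_r\|_1+2^{-n/4}$.

The original rounds split into at most $J=2U/\rho_1+1$ intervals, each of which is a single round or has work at most $\rho_1N$. The final bias thus satisfies $\|b\|_1\le C^J2^{-n/4}$. One step of belief propagation at the root of $\mathbb Q_1$ gives $q\lesssim C\|b\|_1$. Choose $n$ large and then $\zeta$ small, so that $q\le\xi$. Neither choice depends on the protocol, and Lemma S1 supplies $\delta$. ∎

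## VI. Proof of Theorem 1

Constants $C$ now depend only on $c,\theta,a,d$. Unless stated otherwise, vertices, neighbors and distances refer to the subgraph of movable vertices, whose degrees are at most $d$. A step means one flip. At each step, the flipped vertex is uniform among the members of the improving classes.

### A. Number of flips

Let $\mathcal R=\{h/j:1\le j\le d,\ |h|\le j\}$, whose points are at least $d^{-2}$ apart. Put $\psi=\lfloor2\operatorname{dist}(M,\mathcal R/\alpha)\rfloor$.

If $|h_v/c_v-\alpha\bar M|\ge1/(4d^2)$, a flip of $v$ raises $Q$ by at least $d^{-2}$ and changes $\psi$ by at most $4d$. Otherwise, Eq. (1) shows that the flip moves $M$ strictly closer to $h_v/(\alpha c_v)$, which is the nearest point of $\mathcal R/\alpha$. Since $M$ is an integer, $\psi$ then drops by at least one.

In both cases, $Q-\psi/(8d^3)$ rises by at least $1/(8d^3)$. Its range is $O(N)$, so the run has at most $CN$ steps.

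### B. Windows

The *type* of a vertex is its class together with the multiset of its neighbors' classes. There are finitely many types, and one step changes their counts by at most $C$.

Fix a small $\gamma$ and then a much smaller $\eta_1$. Put $\eta_{i+1}=\eta_i^{40}$ for $i\le\gamma^{-2}$. The intervals $(\eta_i^2,2\eta_i^{0.1})$ are disjoint. Hence, for every run, some $\eta=\eta_i$ has at most $C\gamma^2N$ steps at which a type frequency lies in $(\eta^2,2\eta^{0.1})$. The probability estimates below are applied to every scale in this finite list.

Cut the run into *windows* of $\eta N$ steps, ignoring rounding. Within a window, $q$ changes by at most $2\eta$, so it suffices to consider the ends of complete windows. A window is *regular* if no type frequency lies in $(\gamma\eta,\eta^{0.1})$ at either end. An end that fails this test forces $\gamma\eta N/C$ of the steps counted above. Thus at most $C\gamma/\eta$ windows are irregular.

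Within a window, types refer to its initial configuration, and $n_\tau$ is the size of type $\tau$. A *source* is a vertex that flips before any of its neighbors does. If $n_\tau\ge C\eta N$, the class of $\tau$ keeps at least $n_\tau/2$ members throughout the window. A given vertex then flips from that class with probability at most $2/n_\tau$ per step. Consequently, for every set $S$,
$$\mathbb P(\text{all of }S\text{ are sources})\le\prod_{v\in S}\pi_v,\qquad\pi_v=\min\{1,C\eta N/n_{\tau(v)}\}. \tag{S7}$$
Note that $\sum_v\pi_v\le C\eta N$.

In a regular window, every type is *common* ($n_\tau\ge\eta^{0.1}N$) or *rare* ($n_\tau\le\gamma\eta N$). A class is *large* if it contains a common type, and *small* otherwise. Small classes hold at most $C\eta N$ vertices throughout the window. By regularity, they hold at most $C\gamma\eta N$ at its end.

The classes $(j,+,h)$ and $(j,-,h)$ are never both small. Indeed, consider the vertices of degree $j$ and field $h$ whose neighbors in $G$ all have degree $d+1$. Their fields never change. By (F1) and bounded differences, there are at least $N/C$ of them, except with exponentially small probability.

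### C. Randomness within a regular window

The estimates here are conditional only on the graph and on the window's initial configuration.

An *accident* is a flip within distance 2 of an earlier flip of the window, made at a step when some large class is improving. Distance zero is included. At each step, an accident has conditional probability at most $C\eta^{0.9}$.

A *spark* is a source of common type with no earlier flip within distance 2. It is *hidden* until another vertex within distance 2 flips. There are three possible outcomes:

- It is *kept* if that vertex is a neighb and the spark is then opposite to its initial spin. It is also kept if it stays hidden and ends the window opposite to its initial spin.
- It is *void* if it stays hidden and ends at its initial spin.
- It is *spoiled* in all other cases.

Take a history with a hidden spark $v$ of type $\tau$. Move all its flips to any vertex of type $\tau$ at distance at least 3 from all the other flipped vertices. There are at least $n'_\tau=n_\tau-C\eta N$ such vertices. The move preserves $M$ and all class counts at every step, so it preserves the probability of the history. Hence, given the rest of the history, the position of a hidden spark is uniform on at least $n'_\tau$ vertices. This has two consequences.

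First, a spark is spoiled only by the flip of a nearby vertex whose class it is not currently affecting. For a given hidden spark, this has probability at most $C/n'_\tau$ per step. So each step spoils some spark with probability at most $C\eta^{0.9}$, even conditionally on which earlier steps did so. One step spoils at most $C$ sparks. Except with exponentially small probability, there are therefore at most $\eta^{3/2}N$ accidents and spoiled sparks.

Second, list the kept sparks in the order in which they cease to be hidden, followed by the remaining ones in order of appearance. The chance that a neighbor of a hidden spark flips next does not depend on its position. Given the earlier entries and the type $\tau$ of the next entry, each vertex thus has probability at most $1/n'_\tau$. By induction, if a set $Z$ has $z_\tau$ vertices of type $\tau$, then
$$\mathbb P(\text{kept sparks}=Z)\le\prod_\tau z_\tau!\,/\,(n'_\tau)^{z_\tau}. \tag{S8}$$

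### D. Structure of the avalanches

Let $F$ be the set of vertices flipped in the window. Let $H$ consist of $F$, its neighbors, and the edges incident to $F$. For a vertex of $H$ that is not a source, its *parent* is its first neighbor to flip. This defines a forest rooted at the sources. Call the other edges of $H$ *extra*.

The number of extra edges equals the cycle rank of $H$, plus the number of sources, minus the number of components. By (F2) and the scarcity of short cycles, the cycle rank is at most $C\gamma\eta N$.

To bound the rest, choose one source as the root of each component. Given the roots, there are at most $e^{C\eta N}$ choices for the vertices of $H$ and its other sources, because degrees are bounded. The sum of $\prod\pi_v$ over all root sets is also at most $e^{C\eta N}$. By Eq. (S7), the probability of having $\gamma\eta N$ nonroot sources of common type is at most
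$$e^{C\eta N}(C\eta^{0.9})^{\gamma\eta N}\le e^{-\eta N}.$$
We may therefore assume that a regular window has at most $C\gamma\eta N$ extra edges.

Call a vertex *flawed* if it is rare, flips in an accident, is a spoiled spark, meets an extra edge, or ends in a small class. Call it *safe* if no flawed vertex lies within distance 3. At most $C\gamma\eta N$ vertices are unsafe. Let $F^*$ be $F$ without the void sparks.

**Lemma S3.** *In a regular window, every safe vertex of $F^*$ ends opposite to its initial spin. If $w$ is safe and has parent $u\in F^*$, then $w\in F^*$ exactly when flipping $u$ alone would put $w$ in a small class.*

*Proof.* Let $z\in F$ be unflawed, with parent $v$. At the first flip of $z$, no neighbor other than $v$ has flipped. This flip is not an accident, so no large class is improving. Thus the current class of $z$ is small, while its initial class is large and not improving. By Eq. (1), the field at $z$ has moved in the direction of its flip. So $v$ is then opposite to its initial spin, and the first flips of $v$ and $z$ have the same direction.

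Now suppose that $v\in F$ and its neighbors are unflawed. Say that $v$ first flips up at field $h$, and later flips down at field $h'$. Since $\alpha c_v\bar M$ varies by less than one in the window, Eq. (1) and parity give $h'\le h$. By the first paragraph, each child that is opposite to its initial spin adds 2 to the field.

If $v$ is a source, all its children must therefore have their initial spins at the down flip. If $v$ is not a source, the class $(c_v,-,h)$ is small, so $(c_v,+,h)$ is large. Then $h'=h$ would be an accident, and so $h'\le h-2$. This requires that the parent has returned to its initial spin and that all children have theirs.

In either case, $v$ cannot return to its initial spin while a child is opposite to its own. Apply this to both a vertex and its parent. It follows that a nonsource flips at most once, provided that it, its parent, and their neighbors are unflawed.

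An unflawed source in $F^*$ is a kept spark. It either ends flipped by definition or is followed by a child. Hence every vertex of $F^*$ with no flaw within distance 2 ends flipped.

Finally, if $w\in F^*$, the first paragraph shows that the stated class is small. Otherwise $u$ is the only neighbor of $w$ that flips, and $u$ ends flipped. Then $w$ ends in the stated class, which must be large. ∎

### E. A protocol that reproduces the run

The protocol draws independent initial spins and lets each vertex learn its type. For each regular window, it takes as parameters a list of small classes and probabilities $p_\tau$, and proceeds as follows.

1. Each vertex tosses two coins, with success probabilities $p_\tau$ and $\eta^{3/2}$. It *joins* if either succeeds.
2. For $\lceil1/\eta\rceil$ rounds, each newly joined vertex $u$ makes an offer to its neighbors. A vertex that has not joined accepts with probability $1-\gamma$ if flipping $u$ alone would put it in a small class, and with probability $\gamma$ otherwise. It joins if it accepts.
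3. Each joined vertex flips with probability $1-\gamma$. Changes of spin and of class are then announced.

For common types, choose $z_\tau/n_\tau\le p_\tau\le(1+\gamma)z_\tau/n_\tau+\eta^2$ from a fixed finite grid, where $z_\tau$ counts the kept sparks. For rare types, take $p_\tau=1/2$.

We now specify an execution that matches the greedy window. In the forest on $F^*$, choose a least populated residue class of depths modulo $\lceil1/\eta\rceil$. It has at most $\eta^2N$ vertices, which we call cut vertices.

- The first coin succeeds exactly at the kept sparks and the rare sources.
- The second coin succeeds exactly at the other sources in $F^*$ and at the cut vertices. By Sec. VI C, there are at most $2\eta^{3/2}N$ of these.
- An offer is accepted exactly when it reaches a vertex of $F^*$ from its parent.
- The final flips reproduce the net changes of the window.

By Lemma S3, all but $C\gamma\eta N$ of the at most $C\eta N$ decisions in steps 2 and 3 take their more likely value. By Stirling's formula, the first coins have probability at least $e^{-C\gamma\eta N}$ times the right side of Eq. (S8). The second coins have probability at least $\exp[-C\eta^{3/2}N\log(1/\eta)]$. Thus the probability that the greedy window yields a given execution is at most
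$$\exp[C\gamma\log(1/\gamma)\,\eta N] \tag{S9}$$
times the probability of that execution under the protocol.

For an irregular window, replace $\gamma$ by $1/2$ in steps 2 and 3. Take $p_\tau\le1/2$ within a factor two of $\min\{1/2,\eta N/n_\tau\}$. Put $F^*=F$, and let the first coin succeed exactly at the sources. Equation (S7) then bounds the corresponding ratio by $e^{C\eta N}$.

The greedy run is a Markov chain, so these ratios multiply. There are at most $C/\eta$ windows, of which at most $C\gamma/\eta$ are irregular. The total ratio is therefore at most $\exp[C\gamma\log(1/\gamma)N]$. Each joined vertex causes at most $C$ units of work. The matching execution thus has work at most $UN$, with $U$ independent of $\gamma$ and $\eta$.

Take $\delta$ from Proposition 2 for this $U$ and for $\xi/2$. Choose $\gamma$ with $C\gamma\log(1/\gamma)<\delta/2$, and then choose $\eta_1<\xi/4$ sufficiently small. The scale, the parameters and the stopping window range over a finite set independent of $N$. A union bound over the resulting protocols gives
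$$\mathbb P(\mathcal G_N,\ \text{the run ever has }q>\xi)\le O(1)\,e^{\delta N/2}e^{-\delta N}+e^{-\Omega(N)} .$$
Markov's inequality over $(G,t)$ now yields Eq. (2). ∎
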